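# Beyond Stationarity: Which Designed Equilibria of Free Diffusions Survive Every Volatility?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A free diffusion can be given a prescribed stationary spectral law and an arbitrary state-dependent volatility, by solving for the drift. We ask which targets are stable whatever volatility is chosen. The flow is in general neither a Wasserstein gradient flow nor order preserving, and its linearization is not self-adjoint. Nevertheless, for the semicircle, Marchenko–Pastur, Wachter and Kesten–McKay laws, and for every regular concave density, all relaxation rates are real, simple and positive for every smooth positive volatility. For the first two laws each rate increases with the volatility, which gives sharp two-sided bounds. Convexity of the potential gives no such protection. Arbitrarily close to the semicircle there are targets with uniformly convex potential for which some volatility creates any prescribed number of unstable modes. As a consequence, an autonomous free SDE in one self-adjoint variable, with smooth bounded coefficients and nondegenerate noise, can have a nonconstant time-periodic spectral law.

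## 1 Introduction

A classical diffusion on the line can be given a prescribed equilibrium density and any volatility, by solving for the drift. The choice of volatility is harmless. The process is reversible, its relaxation rates are real, and by the min–max principle they increase with the volatility.

Das (2025) introduced the free counterpart. Given a target law $\mu_*$ and a volatility $f>0$, the equation
$$dX_t=b(X_t)\,dt+f(X_t)\,dS_t\,f(X_t),\qquad b=-f^2H(f^2\mu_*)\ \text{ on }\operatorname{supp}\mu_*,\tag{1}$$
has $\mu_*$ as a stationary spectral law. Here $S$ is a free Brownian motion and $H\mu(x)=\mathrm{p.v.}\int(x-y)^{-1}d\mu(y)$. Stationarity puts no restriction on $f$. Is the choice of volatility still harmless?

**It depends on the target.** The classical laws of random matrix theory are stable for every volatility. Other targets, which attract all solutions when $f\equiv1$, can be made unstable, and the spectral law can then oscillate forever.

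**Scope.** We treat smooth targets supported on one interval with square-root edges. Stability is meant locally.

**Contributions.** Small perturbations of the target are governed by the operator
$$\boxed{\ \Lambda u=\rho f^2\,\mathcal H(f^2u')\ }$$
on odd periodic functions, where $\rho$ encodes the target and $\mathcal H$ is the periodic Hilbert transform (§2). We prove three results.

*1. Stability for every volatility (the central result).* For an explicit class of targets and every $f$, the spectrum of $\Lambda$ is real, simple and positive (Theorem 4.1). For the semicircle and Marchenko–Pastur laws every eigenvalue is monotone in $f$ (Theorem 4.3).

*2. Instability despite convexity.* Targets that some volatility destabilizes are dense in total variation, and they include targets with uniformly convex potential (Theorem 4.4).

*3. Periodic spectral laws.* Each of these targets yields an equation (1) with a time-periodic spectral law (Theorem 4.6).

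*A structural result.* No target has a real nonpositive rate, so instability is always oscillatory (Proposition 4.5). Full proofs are in the appendix.

## 2 Background

**Targets and coefficients.** A target is *regular* if its support is an interval $K=[a_-,a_+]$ and its density $\psi$ is $\sqrt{(x-a_-)(a_+-x)}$ times a smooth positive function on $K$. A *volatility* is a smooth $f:\mathbb R\to(0,\infty)$, constant near $\pm\infty$. We write $q=f^2$. The drift $b$ is any smooth extension of the one in (1) that is constant near $\pm\infty$. Passing from $X$ to $(X-c)/r$ divides $q$ by $r$, so we take $K=[-1,1]$ unless stated otherwise.

**The spectral flow.** These coefficients are bounded and operator Lipschitz. Picard iteration in the calculus of Biane and Speicher (1998) therefore gives a unique global solution for every bounded self-adjoint $X_0$ free from $S$; see also Wei and Yin (2026b, Theorem 1.4). By the free Itô formula its law satisfies, for smooth $\phi$,
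$$\frac d{dt}\int\phi\,d\mu_t=\int b\phi'\,d\mu_t+\frac12\iint\frac{\phi'(x)-\phi'(y)}{x-y}\,q(x)q(y)\,d\mu_t(x)\,d\mu_t(y).\tag{2}$$
This is the continuity equation with velocity $b+qH(q\mu_t)$ (Das, 2025, Theorem 4.1).

**Angular coordinates.** Put $x=\cos\theta$ and $\psi=\pi^{-1}\rho(\theta)\sin\theta$. Then $\rho$ and $q$ are smooth, even, positive functions on the circle. Define $\mathcal H1=0$, $\mathcal H\cos n\theta=\sin n\theta$ and $\mathcal H\sin n\theta=-\cos n\theta$ for $n\ge1$, and set $|D|=\mathcal H\partial_\theta$. For $P$ odd and $N$ even, the classical Chebyshev formulas on $(-1,1)$ read
$$H\Big(\frac P\pi\Big)=-\mathcal HP,\qquad H\Big(\frac N{\pi\sin\theta}\Big)=-\frac{\mathcal HN}{\sin\theta}.\tag{3}$$
In particular the drift in (1) is smooth on $K$.

**Relaxation rates.** Let $u(\theta)$ be the first variation of $\pi\mu_t((\cos\theta,\infty))$ at $\mu_*$. It solves
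$$\partial_tu=-\Lambda u,\qquad \Lambda u=\rho q\,\mathcal H(qu').$$
We consider $\Lambda$ on odd $L^2$ functions, with domain the odd $H^1$ functions. It differs from $\rho q^2|D|$ by a smoothing operator, so it has compact resolvent and smooth eigenfunctions. We call its eigenvalues the *rates*.

To measure perturbations, let $\mu[P,c,r]$ be the image of $\pi^{-1}P\sin\theta\,d\theta$ on $(0,\pi)$ under $\theta\mapsto c+r\cos\theta$, with $P$ odd. Then $\mu_*=\mu[P_*,0,1]$, where $P_*=\rho\sin\theta$. For a fixed large $k$, depending on $\rho$ and $q$, put
$$d(\mu[P,c,r],\mu_*)=\|P-P_*\|_{H^{k+1}}+|c|+|r-1|.$$

**Proposition 2.1 (Linearization).** *If all rates have real part greater than $\omega>0$, then $\mu_*$ is* stable*: whenever $d(\mu_0,\mu_*)$ is small, the law of the solution of (1) satisfies $d(\mu_t,\mu_*)\le Ce^{-\omega t}d(\mu_0,\mu_*)$. If some rate has negative real part, then $\mu_*$ is* unstable*: a nonconstant trajectory of the spectral flow tends to $\mu_*$ as $t\to-\infty$.*

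The proof is in Appendix A.

## 3 Why the usual arguments fail

**There is no energy.** For $f\equiv1$, the operator $\Lambda=\rho|D|$ is positive and self-adjoint in $L^2(d\theta/\rho)$, so every regular target is stable. This reflects the gradient structure of the flow. For bounded nonconstant $f$ that structure is lost (Das, 2025, Theorem 4.7).

**There is no maximum principle.** In the variable $x$, the off-diagonal kernel of $-\Lambda$ is
$$\psi(x)q(x)\,\frac{q(y)+(x-y)q'(y)}{(x-y)^2}.$$
It takes negative values as soon as a tangent line of $q$ does so over $K$. For $q=e^x$ it can have opposite signs at $(x,y)$ and $(y,x)$, so no positive weight makes it symmetric.

A result covering all volatilities therefore calls for a relation from which $q$ has been eliminated.

## 4 Stability for every volatility

Call a regular target **tame** if its density factors on $(-1,1)$ as $\psi=M\gamma$, where
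$$M(x)=\int\frac{d\nu(t)}{1-tx},\qquad \frac{\gamma(x)}{1+x}\ \text{is nonincreasing},\qquad\frac{\gamma(x)}{1-x}\ \text{is nondecreasing},\tag{4}$$
and $\nu\ne0$ is a finite positive measure with compact support in $(-1,1)$. Every positive concave $\gamma$ qualifies.

**Theorem 4.1 (Real spectrum).** *Let $\mu_*$ be tame and let $f$ be any volatility. The rates are real, algebraically simple and positive:*
$$0<\lambda_1<\lambda_2<\cdots.$$
*The $n$th eigenfunction has exactly $n-1$ zeros in $(0,\pi)$, all simple. In particular $\mu_*$ is stable.*

*Proof sketch.* If $u$ is a real eigenfunction, then $F=qu'+i\lambda u/(\rho q)$ extends holomorphically to the disc. The volatility cancels in
$$\operatorname{Im}F^2=\lambda\,(u^2)'/\rho .$$
Together with (4), this forbids double zeros of $u$. Along a deformation to $|D|$ the number of zeros is then conserved, so eigenvalues cannot collide and leave the real axis. The full proof is in Appendix B. ∎

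**Example 4.2 (The classical laws).** Taking $M=1$ gives every regular concave density, including the semicircle. Taking $\gamma=\sqrt{1-x^2}$ and a one-point $\nu$ gives the Marchenko–Pastur laws of ratio $L<1$. A two-point $\nu$ gives the Kesten–McKay laws of degree at least 3 and the atomless Wachter laws with soft edges.

For the first two laws the classical monotonicity also survives.

**Theorem 4.3 (Monotonicity).** *For a semicircle or regular Marchenko–Pastur target, $f\le\tilde f$ on $K$ implies $\lambda_n(f)\le\lambda_n(\tilde f)$ for every $n$. For the standard semicircle on $K=[-2,2]$,*
$$\frac n2\min_Kf^4\le\lambda_n\le\frac n2\max_Kf^4 .$$
*For Marchenko–Pastur on $K=[(1-\sqrt L)^2,(1+\sqrt L)^2]$,*
$$\frac{n(1-L)}{2L}\min_K\frac{f^4}{x^2}\le\lambda_n\le\frac{n(1-L)}{2L}\max_K\frac{f^4}{x^2}.$$

The bounds coincide for $f=1$ and $f=\sqrt x$ respectively. The proof is in Appendix C.

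### 4.1 A convex potential is not enough

For $0<\xi<1$, let $\sigma_\xi$ be the regular law with density
$$\frac1{\pi\xi}\operatorname{artanh}\Big(\frac{2\xi}{1+\xi^2}\sqrt{1-x^2}\Big)=\frac2{\pi\xi}\operatorname{Im}\arctan(\xi e^{i\theta}).$$
It develops a logarithmic peak at $0$ as $\xi\to1$.

**Theorem 4.4 (Instability).** *Let $\mu$ be a regular target, $0<\delta\le1$ and $n\ge1$. There is a volatility for which, for all $\xi$ close enough to $1$, the target $(1-\delta)\mu+\delta\sigma_\xi$ has at least $n$ rates with negative real part.*

If $\mu$ is the semicircle on $[-1,1]$, then by (3) the potential of this target, defined by $V'=2H\mu_*$, has
$$V'(x)=4(1-\delta)x+\frac{2\delta}\xi\arctan\frac{2\xi x}{1-\xi^2}.$$
For $\delta<1$ this potential is analytic and uniformly convex on $\mathbb R$. The same target is thus globally attracting for $f\equiv1$ and $b=-V'/2$ (Das, 2025, Corollary 4.4), and unstable for another volatility.

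*Proof sketch.* We tune the volatility over many scales on one side of the peak. Crossing that region multiplies a mode of growth rate $z$ by approximately $e^{-\Delta z/(1+z)}$, where $\Delta$ can be made large. The eigenvalue condition becomes $1+\alpha e^{-\Delta z/(1+z)}=0$, as for a feedback loop with a long delay. The full proof is in Appendix D. ∎

### 4.2 How is stability lost?

**Proposition 4.5 (No real instability).** *For every regular target and every volatility, no rate lies in $(-\infty,0]$.*

Stability can therefore be lost only through a Hopf bifurcation.

**Theorem 4.6 (Periodic spectral laws).** *Suppose a regular target has a rate with negative real part for some volatility, as in Theorem 4.4. Then for some volatility, equation (1) has a solution whose spectral law is periodic in time and nonconstant. The volatility and the solution can be chosen so that the orbit lies arbitrarily close to the target.*

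The proofs are in Appendices B and E. For these coefficients, no functional of the law decreases strictly along all nonstationary trajectories. This excludes a gradient structure of any kind.

The persistent oscillation is a large-$N$ effect. If $b$ is extended to point inward near $\pm\infty$, each $N\times N$ matrix model is elliptic with Lyapunov function $\operatorname{tr}X^2$, so its law converges as $t\to\infty$.

## 5 Related work

**Free diffusions.** For constant volatility, long-time behavior was studied by Biane and Speicher (2001), by Guionnet and Shlyakhtenko (2009) under convexity, and by Donati-Martin, Groux and Maïda (2018) for a double well. For state-dependent coefficients, the closest result is that of Wei and Yin (2026a). They prove global convergence when the dissipativity of the drift dominates the Lipschitz constants of the noise. Theorem 4.1 is local, but it restricts neither the size nor the oscillation of $f$. Bertucci, Debbah, Lasry and Lions (2022) and Bertucci, Lasry and Lions (2024) prove comparison and uniqueness results for viscosity solutions of equations like (2), including cases where comparison fails. We know of no earlier time-periodic example for (2).

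**Stability and oscillation.** Our question is an analogue of $D$-stability of matrices (Arrow and McManus, 1958). Periodic laws for classical McKean–Vlasov equations go back to Scheutzow (1985), where dependence on the law is built into the coefficients. In (1) the coefficients do not depend on the law.

**Sources of the method.** For the semicircle, the eigenvalue equation formally matches the boundary condition of the critical Ising field theory in a boundary magnetic field (Ghoshal and Zamolodchikov, 1994). The theorem of Lee and Yang (1952) then suggests a real spectrum. This analogy led to Theorem 4.1 but is not used in the proof. The device of squaring $F$ is borrowed from Smirnov (2010). A quadratic identity also gives simplicity of the eigenvalues of the self-adjoint fractional Laplacian on an interval (Fall, Ghimenti, Micheletti and Pistoia, 2023; Kwaśnicki, 2023).

## 6 Limitations

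We do not prove global convergence for tame targets. Tameness is sufficient for stability under all volatilities, and we do not claim that it is necessary. The destabilizing volatility varies over many orders of magnitude, and we give no numerical threshold for $\xi$. We do not determine whether the periodic orbits attract.

## 7 Conclusion

The volatility in equilibrium design can decide whether the target is stable. Tame targets are stable for every choice, and for the semicircle and Marchenko–Pastur laws a larger volatility never slows any mode. For general targets, even with a convex potential, the choice can produce instability and sustained oscillation.

# Appendix

Appendix A connects $\Lambda$ to the free SDE. Appendices B, C and D concern only $\Lambda$ and can be read first. Appendix E constructs the periodic solutions. In B and D we write
$$m(x)=\frac{\sin\theta}{\pi\rho}=\frac{1-x^2}{\pi^2\psi(x)}.$$

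## A Proof of the linearization principle

We use the following result (Lunardi, 1995, Theorems 9.1.2 and 9.1.3). Let $\mathcal L$ generate an analytic semigroup on a Hilbert space $E$, with compact resolvent and dense domain $E'$. Let $G:E'\to E$ be smooth near $0$, with $G(0)=0$ and $G'(0)=\mathcal L$.

- If the spectrum of $\mathcal L$ lies in $\{\operatorname{Re}z<-\omega\}$ with $\omega>0$, then for small $y_0$ the equation $\dot y=G(y)$ has a global solution with $\|y_t\|_{E'}\le Ce^{-\omega t}\|y_0\|_{E'}$.
- If $\mathcal L$ has an eigenvalue with positive real part, some nonzero solution on $(-\infty,0]$ tends to $0$ as $t\to-\infty$.

*Step 1: fixing the edges.* For $\mu[P,c,r]$, formula (3) gives the velocity at $x=c+r\cos\theta$ as
$$v=b(x)-r^{-1}q(x)\,\mathcal H(q(x)P).$$
Let $\Pi v$ be the affine function of $\cos\theta$ that agrees with $v$ at $0$ and $\pi$, and put $\tilde v=v-\Pi v$. Integration by parts shows that (2) holds if
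$$\dot c+\dot r\cos\theta=\Pi v,\qquad \dot P=\frac{(P\tilde v)'}{r\sin\theta}=\frac1r\Big(\frac P{\sin\theta}\,\tilde v'+P'\frac{\tilde v}{\sin\theta}\Big).\tag{5}$$
Let $E_k$ be the space of triples $(p,c_1,r_1)\in H^k_{\rm odd}\times\mathbb R^2$ with $\int_0^\pi p\sin\theta\,d\theta=0$.

Suppose $w\in H^{k+1}$ vanishes at $0$ and $\pi$. Differentiate $w(\theta)/\theta=\int_0^1w'(s\theta)\,ds$ and use Minkowski's inequality, noting that $\int_0^1s^{k-1/2}ds\le1/k$. The same argument at $\pi$ gives Hardy's inequality
$$\|\partial^k(w/\sin\theta)\|_2\le Ck^{-1}\|\partial^{k+1}w\|_2+C_k\|w\|_{H^k},\tag{6}$$
with $C$ independent of $k$. Thus for $k\ge1$, system (5) has the form $\dot y=G(y)$, where $y=(P-P_*,c,r-1)$ and $G:E_{k+1}\to E_k$ is smooth near $0$. Also $P/\sin\theta>0$ for small $y$.

*Step 2: the semigroup.* At equilibrium $v=0$. Its first variation is $V=-q\mathcal H(qp)+c_1e_1+r_1e_2$, with $e_1,e_2$ smooth. The first component of $\mathcal Ly=G'(0)y$ is
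$$\rho\tilde V'+P_*'\,\tilde V/\sin\theta,$$
and the other two components are bounded on $E_k$.

Use the norm $\||D|^kp\|_2$ and put $a=\rho q^2$. Up to a bounded operator, $\rho\tilde V'$ equals $A_0p$, where
$$A_0=-|D|^{-k}a^{1/2}|D|a^{1/2}|D|^k$$
is self-adjoint and nonpositive. By (6), the term $P_*'\tilde V/\sin\theta$ has $A_0$-relative bound $O(1/k)$. For large $k$ this bound is less than $1$, and a Neumann series gives $\|(z-\mathcal L)^{-1}\|\le C/|z|$ on a right half-plane. The mass constraint is preserved, because the range of $\mathcal L$ satisfies it.

So $\mathcal L$ generates an analytic semigroup on $E_k$, with domain $E_{k+1}$ and compact resolvent. Since this holds for all large $k$, generalized eigenvectors are smooth.

*Step 3: the spectrum.* The variation of $\pi\mu((\cos\theta,\infty))$ is
$$u=\int_0^\theta p(s)\sin s\,ds+P_*\,(c_1+r_1\cos\theta).$$
The map $y\mapsto u$ is a bijection from smooth triples onto smooth odd functions. Indeed, $u'(0)$ and $u'(\pi)$ determine $c_1,r_1$, and then $p$ is determined and smooth. The map sends $\mathcal Ly$ to $P_*\tilde V+P_*\Pi V=P_*V$.

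The unperturbed velocity vanishes on $K$, so $V$ is also the variation of the velocity at a fixed interior point $x$. The density varies by $u'/(\pi\sin\theta)$. Hence $V=-q\mathcal H(qu')/\sin\theta$ by (3), and $P_*V=-\Lambda u$. So $\mathcal L$ and $-\Lambda$ have the same eigenvalues, with multiplicities.

*Step 4: identification with the SDE.* It remains to show that two solutions $\mu_t,\nu_t$ of (2) on $[0,T]$, supported in a fixed compact set and with $\mu_0=\nu_0$, coincide. Put $\eta_t=q(\mu_t+\nu_t)/2$ and
$$B\chi(x)=\int\frac{\chi(x)-\chi(y)}{x-y}\,d\eta_t(y).$$
Then $\frac d{dt}\langle\phi,\mu_t-\nu_t\rangle=\langle b\phi'+qB\phi',\mu_t-\nu_t\rangle$.

Define $B^\varepsilon$ by mollifying $\eta_t$ at scale $\varepsilon$. The operator $B^\varepsilon\chi=\chi H\eta^\varepsilon-H(\chi\eta^\varepsilon)$ is bounded on every $H^s(\mathbb R)$. Therefore
$$\partial_t\phi+\varepsilon\phi''+b\phi'+qB^\varepsilon\phi'=0,\qquad\phi_T\in C_c^\infty,$$
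has a solution lying in every $H^s$.

We bound its derivatives uniformly in $\varepsilon$. Let $\chi=\phi^{(n)}$ with $n\ge1$. After changing the sign of $\phi$ if necessary, pick $x$ with $\chi(x)=\|\chi\|_\infty$. Integration by parts shows that
$$J(y):=\int_0^1s^{n-1}\partial_s\big[\chi(y+s(x-y))\big]ds\in[0,\,2\|\chi\|_\infty].$$
We have
$$(B^\varepsilon\phi')^{(j)}(x)=\int\!\!\int_0^1s^j\phi^{(j+2)}(y+s(x-y))\,ds\,d\eta^\varepsilon(y).$$
Since $\chi'(x)=0$, the two highest Leibniz terms of $(qB^\varepsilon\phi')^{(n)}(x)$ sum to
$$n\int J(y)\Big(\frac{q'(x)}{x-y}-\frac{q(x)}{(x-y)^2}\Big)d\eta^\varepsilon(y)\le n\,\frac{q'(x)^2}{4q(x)}\int J\,d\eta^\varepsilon\le C\|\chi\|_\infty .$$
The viscous term is nonpositive at $x$, and the remaining terms are at most $C\sum_{j=1}^n\|\phi^{(j)}\|_\infty$. Gronwall's lemma in reversed time bounds $\phi',\phi'',\phi'''$ uniformly in $\varepsilon$.

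Finally $|(B-B^\varepsilon)\phi'|\le C\varepsilon\|\phi'''\|_\infty$, so $\langle\phi_T,\mu_T-\nu_T\rangle=O(\varepsilon)$. Thus $\mu_T=\nu_T$, and Proposition 2.1 follows. ∎

## B Proof of the real-spectrum theorem

The normalization $\int\psi=1$ plays no role in this section. Let $\Lambda u=\lambda u$ with $\lambda$ and $u\neq0$ real. Expand $qu'=\sum g_n\cos n\theta$ and set $F(z)=\sum g_nz^n$. Then $F$ is holomorphic in the unit disc, smooth up to the boundary and real on $(-1,1)$. On the circle,
$$F=qu'+i\,\frac{\lambda u}{\rho q}.\tag{7}$$

**Proof of Proposition 4.5.** If $\lambda=0$, then $qu'$ is constant, and periodicity and oddness force $u=0$.

Let $\lambda<0$. Then $F$ is nonconstant, so its image contains a real interval around $F(0)$. At a boundary point where $F$ is real and nonzero, (7) gives
$$\partial_\theta\operatorname{Im}F=\lambda\operatorname{Re}F/(\rho q^2).$$
The boundary curve therefore crosses $\mathbb R\setminus\{0\}$ only transversally and clockwise, at countably many points. Choose a real $s\ne0$ in the image of the open disc and off the curve. Counting crossings of the ray from $s$ directed away from $0$ gives a winding number at most $0$ about $s$. This contradicts the argument principle. ∎

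**Lemma B.1 (No double zeros).** *If the target is tame, then $u$ and $u'$ have no common zero on the circle.*

*Proof.* We know that $\lambda>0$. Write $u^2=U(\cos\theta)$, where $U\ge0$ is smooth on $[-1,1]$. By (7), $\operatorname{Im}F^2=-\pi\lambda mU'$ on the upper half of the circle.

Regard $F^2$ as a function $E$ of $\zeta=(z+z^{-1})/2$. Since $\sum_{n\ge1}z^n\sin n\theta=\sin\theta/(2(\zeta-\cos\theta))$, summing its Taylor series gives
$$E(\zeta)=E(\infty)-\lambda\int_{-1}^1\frac{m(y)U'(y)}{\zeta-y}\,dy .$$
Suppose $u=u'=0$ at $\theta_0$, and put $x_0=\cos\theta_0$. Then $F(e^{i\theta_0})=0$ and $U=O(|y-x_0|^3)$. The latter holds also for $x_0=\pm1$, because $u$ is odd about $0$ and $\pi$. We may therefore let $\zeta\to x_0$ vertically and eliminate $E(\infty)$. For $|t|<1$ this gives
$$0\le E(1/t)=\lambda(1-tx_0)\int\frac{m(y)U'(y)}{(x_0-y)(1-ty)}\,dy,$$
where the inequality holds because $F$ is real on $(-1,1)$.

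Divide by $\lambda(1-tx_0)$ and integrate against $\nu$. With $W=\pi^2mM=(1-y^2)/\gamma$, integration by parts yields
$$\int U(y)\,\frac{W(y)+(x_0-y)W'(y)}{(x_0-y)^2}\,dy\le0 .\tag{8}$$
The two monotonicity conditions in (4) say exactly that
$$W(y)+(x-y)W'(y)\ge0\tag{9}$$
for $x=\pm1$. Hence (9) holds for all $x\in[-1,1]$.

Since $W$ is $\sqrt{1-y^2}$ times a smooth positive function, the numerator in (8) is strictly positive near an endpoint other than $x_0$. So $U$ vanishes on an interval. Then $F$ vanishes on an arc, hence identically, a contradiction. ∎

**Proof of Theorem 4.1.** For $\beta\in[0,1]$ put
$$M_\beta=1-\beta+\beta M,\qquad W_\beta=(1-\beta)\sqrt{1-x^2}+\beta W,\qquad q_\beta=1-\beta+\beta q,$$
and $\psi_\beta=(1-x^2)M_\beta/W_\beta$. Condition (9) is linear in $W$, so every $\psi_\beta$ is tame. The corresponding operators join $\Lambda_0=\pi|D|$ to $\Lambda_1=\Lambda$.

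*Step 1: no eigenvalue arrives from infinity.* Suppress $\beta$ and put $h=\rho q$. Define an odd circle coordinate $s$ by $ds=d\theta/(\ell hq)$, where $\ell$ is the mean of $1/(hq)$. Then
$$\ell\Lambda=h\,\mathcal H_\theta\,h^{-1}\partial_s.$$
The kernels of $h\mathcal H_\theta h^{-1}$ and $\mathcal H_s$ have the same pole, so their difference is smooth. Thus $\ell\Lambda=|D_s|+R$ with $R|D_s|$ bounded uniformly in $\beta$.

On $|z|=N+\frac12$ we have $n|z-n|\ge N/2$ for all $n\ge1$, so $\|R(z-|D_s|)^{-1}\|\le C/N$. Comparing Riesz projections, we find that for all large $N$ and all $\beta$, the operator $\ell_\beta\Lambda_\beta$ has exactly $N$ eigenvalues inside this circle, with multiplicity, and none on it.

*Step 2: continuation.* Fix such an $N$. Let $\mathcal T$ be the set of $\beta$ for which these $N$ eigenvalues are real and distinct, and the $n$th has an eigenfunction with $n-1$ zeros in $(0,\pi)$. Clearly $0\in\mathcal T$. By Lemma B.1, the zero count of a real eigenfunction is unchanged by small odd $C^1$ perturbations.

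The set $\mathcal T$ is open. Simple real eigenvalues of a real operator remain simple and real under perturbation, and their eigenfunctions vary continuously in $C^1$.

The set $\mathcal T$ is also closed. Along a convergent sequence in $\mathcal T$, normalized eigenfunctions are bounded in $H^3$ by the eigenvalue equation. A subsequence converges in $C^1$ to real eigenfunctions $u_1,\dots,u_N$. These have $0,\dots,N-1$ zeros, so no two are proportional. By Lemma B.1 the map $u\mapsto u'(0)$ is injective on each real eigenspace, so these eigenspaces are one-dimensional. The $N$ limiting eigenvalues are therefore distinct, and by Step 1 they exhaust the spectrum in the disc.

Hence $1\in\mathcal T$. Let $N\to\infty$ and apply Propositions 4.5 and 2.1. ∎

## C Proof of monotonicity

For both targets $\rho$ is a multiple of $(1-t\cos\theta)^{-1}$ with $|t|<1$, that is, of a Poisson kernel. So $\rho\,d\theta=\kappa\,ds$, where $\kappa$ is the mean of $\rho$ and $\theta\mapsto s$ is induced by a disc automorphism with real coefficients. This change of variable preserves $\mathcal H$ on even functions. With $h=\rho q$,
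$$\Lambda=\kappa^{-1}A,\qquad A=h\,\mathcal H\,h\,\partial_s .$$

Let $Au=\lambda u$ with $u$ real, odd and nonzero. Let $w$ be a real odd eigenfunction of $A^*=\partial_sh\mathcal Hh$ for the same $\lambda>0$. Then $\tilde u=\lambda^{-1}h\mathcal H(hw)$ is even and satisfies $\tilde u'=w$ and $A\tilde u=\lambda\tilde u$.

Take any nonzero real combination $v$ of $u$ and $\tilde u$. The function $F=hv'+i\lambda v/h$ extends holomorphically to the disc with $F(0)$ real. Recovering $\operatorname{Re}F^2$ from $\operatorname{Im}F^2=\lambda(v^2)'$ gives
$$h^2v'^2-\lambda^2v^2/h^2=F(0)^2-\lambda|D|(v^2).$$
A zero of $v$ is a minimum of the nonconstant function $v^2$, so $|D|(v^2)<0$ there, and hence $v'\ne0$. Consequently the Wronskian $\mathcal W=u\tilde u'-u'\tilde u$ never vanishes.

Now vary $h$ and put $e=\dot h/h$. The eigenvalue is simple by Theorem 4.1. First-order perturbation theory and the skew-symmetry of $\mathcal H$ give
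$$\dot\lambda\int u\tilde u'=\int\tilde u'\big(e\,Au+h\mathcal H(heu')\big)=\lambda\int e\,\mathcal W .$$
Since $\int u\tilde u'=\frac12\int\mathcal W$, the ratio $\dot\lambda/\lambda$ is twice a weighted average of $e$. Interpolating linearly between two volatilities proves monotonicity.

For constant $h$ the eigenvalues of $A$ are $nh^2$. The rates therefore satisfy
$$n\min h^2/\kappa\le\lambda_n\le n\max h^2/\kappa .$$
After rescaling to $[-1,1]$, the standard semicircle has $\rho=\kappa=2$ and $q=f^2/2$. Marchenko–Pastur has $\rho=2/x$, $\kappa=2/(1-L)$ and $q=f^2/(2\sqrt L)$, where $x$ is the original variable. Substitution proves Theorem 4.3. ∎

## D Proof of the instability theorem

*Step 1: degenerate data suffice.* Let $\omega\ge0$ be even, nonzero and in $L^2$, and let $1/\rho$ be bounded. On continuous odd functions define
$$\mathcal Ku(\theta)=\int_0^\theta\omega\,\big(c+\mathcal H(\omega u/\rho)\big),$$
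with the constant $c$ chosen so that $\mathcal Ku(\pi)=0$. For regular data and $\omega=1/q$, this operator is $-\Lambda^{-1}$.

By Cauchy–Schwarz, $\mathcal K$ depends norm-continuously on $(\omega,\omega/\rho)\in L^2\times L^2$. It is therefore compact, and its nonzero eigenvalues persist under small perturbations of that pair. Our targets have $\rho\ge\delta$, and $\rho$ converges almost everywhere as $\xi\to1$. So we may work at $\xi=1$, where
$$\psi=(1-\delta)\frac{d\mu}{dx}+\frac\delta\pi\log\frac{1+\sqrt{1-x^2}}{|x|},$$
with a smooth $\omega\ge0$. Afterwards we take $1/q$ to be $\omega$ plus a small positive constant.

Put $w=\omega/\sin\theta$. By (3), the equation $u=z\mathcal Ku$ reads, in the variable $x$ and with a new constant $c$,
$$u_x=w\,\big(c+zH(mwu)\big),\qquad u(\pm1)=0.\tag{10}$$
It suffices to find $0\le w\in C_c^\infty(-1,1)$ for which (10) has nonzero solutions at $n$ distinct values of $z$ with $\operatorname{Re}z>0$.

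*Step 2: the weight.* Fix $R>2$, $\alpha>0$ and $I=[-R-1,-1]$. Fix a smooth function $0\le a\le1$ supported in the interior of $I$. For large $T$, use the coordinate $x=e^{Ts}$ with $s\in I$, and put $g(s)=\sqrt{m(e^{Ts})}$. The logarithmic peak gives, uniformly on $I$,
$$g^2\asymp\frac1T,\qquad \frac{g'}g\to\frac1{2|s|}\quad(T\to\infty).$$
Let $\phi_-$ and $\phi_+$ be smooth probability densities supported in $I_-=[-\frac34,-\frac12]$ and $I_+=[\frac12,\frac34]$. Set
$$w=w_T+\varepsilon(\alpha\phi_-+\phi_+),\qquad w_T=\frac{a(s)}{\pi g(s)\sqrt x},\qquad\varepsilon=e^{-T/4}.$$
Then $\|w_T\|_{L^1(dx)}=O(\sqrt T\,e^{-T/2})=o(\varepsilon)$.

We solve the differential equation in (10) with $c=1/\varepsilon$ and $u(-1)=0$, for $|z|\le\frac12$, and then look for zeros of $z\mapsto u(1)$. The unknown is
$$v=(v_-,v_0,v_+)\in L^1(I_-)\oplus L^1(I)\oplus L^1(I_+),$$
where $v_\pm=u_x$ on $I_\pm$ and $v_0=u_s$ on $I$. Elsewhere $u$ is locally constant, so $\|u\|_\infty\le\|v\|$.

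*Step 3: the limit $T\to\infty$.* The self-interaction of $w_T$ contributes to $u_s$ the term
$$z\,\frac{T^2a(s)}{\pi^2g(s)}\ \mathrm{p.v.}\!\int\frac{(gau)(s')\,ds'}{2\sinh(T(s-s')/2)}=-z\,\frac ag\;p_T*(gau)',$$
where $p_T(s)=\pi^{-2}T\log\coth(T|s|/4)$. Since $\int_0^\infty\log\coth t\,dt=\pi^2/8$, the kernels $p_T$ form an approximate identity of probability densities.

Define $Q_T\chi=g^{-1}p_T*(g\chi)$ on $L^1(I)$. As $\log g$ is uniformly Lipschitz, $Q_T$ differs from convolution with $p_T$ by $O(1/T)$ in norm. So $\|Q_T\|\le1+o(1)$ and $Q_T\to1$ strongly. The equation becomes
$$v_-=\alpha\phi_-+o(1),\qquad v_+=\phi_++o(1),$$
$$v_0+z\,aQ_T\big(av_0+(a'+ag'/g)\,u\big)=o(1).$$
Here each $o(1)$ is affine in $v$, with norm $o(1)(1+\|v\|)$. Indeed:

- the source $w_T/\varepsilon$ tends to $0$ in $L^1$;
- interactions among the two bumps are $O(\varepsilon^2)$, by the $L^2$ bound for $H$;
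- interactions between $w_T$ and a bump are $O(\varepsilon\|w_T\|_1)$, because their supports are separated.

By the Neumann series, $(1+zaQ_Ta)^{-1}$ is uniformly bounded and converges strongly to multiplication by $(1+za^2)^{-1}$. Apply it to the last equation. The map $v\mapsto u|_I\in L^1(I)$ is compact. Hence the resulting system converges in operator norm, uniformly in $|z|\le\frac12$, to
$$v_-=\alpha\phi_-,\qquad v_+=\phi_+,\qquad u_s=-\frac{z\,\big(aa'+a^2/(2|s|)\big)}{1+za^2}\,u .$$
This limiting system is of Volterra type, hence invertible. So for large $T$ the original system is invertible and $u(1)$ is holomorphic in $z$.

The term containing $aa'$ is the derivative of $-\frac12\log(1+za^2)$ and integrates to zero. Therefore, uniformly in $|z|\le\frac12$,
$$u(1)\longrightarrow1+\alpha\exp\Big(-\int_I\frac{za^2}{1+za^2}\,\frac{ds}{2|s|}\Big).\tag{11}$$

*Step 4: the zeros.* Put $\Delta=\frac12\log(R/2)$ and $\alpha=e^{\Delta/4}$. As $a$ tends in $L^1$ to the indicator of $[-R,-2]$, the right side of (11) tends uniformly to
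$$1+\exp\Big(\Delta\Big(\frac14-\frac z{1+z}\Big)\Big).$$
This function vanishes when $z/(1+z)=\frac14+(2j+1)\pi i/\Delta$ with $j\in\mathbb Z$. For each fixed $j$, the root tends to $\frac13$ as $\Delta\to\infty$.

Choose $R$ so that at least $n$ roots lie in $\{|z|<\frac12,\ \operatorname{Re}z>0\}$. Then choose $a$, and finally $T$. By Hurwitz's theorem $u(1)$ has $n$ distinct zeros in that region. The corresponding solutions of (10) are nonzero, since $v_+$ is close to $\phi_+$. Step 1 completes the proof of Theorem 4.4. ∎

## E Proof of the periodic-orbit theorem

We use two published results.

**Center manifolds** (Haragus and Iooss, 2011, Chapter 2). In the Hilbert space setting of Appendix A, let $G$ depend smoothly on a parameter $\beta$, with $G(0,\beta)=0$. Near $(0,\beta_0)$ there is a $C^3$ family of finite-dimensional locally invariant manifolds through $0$. The reduced linearization carries exactly the eigenvalues that continue those lying on the imaginary axis at $\beta_0$.

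**Hopf bifurcation with arbitrary multiplicities** (Chow, Mallet-Paret and Yorke, 1978; Ize, 1985). Let a $C^2$ family of vector fields on $\mathbb R^d$ vanish at $0$. Suppose the linearization is invertible at $\beta_0$ and has no imaginary eigenvalue for small $|\beta-\beta_0|>0$. Suppose also that the number of eigenvalues with positive real part differs on the two sides of $\beta_0$. Then there are nonconstant periodic orbits arbitrarily close to $0$, at parameters arbitrarily close to $\beta_0$.

Let $q$ destabilize the target, and put $q_\beta=1-\beta+\beta q$. Keep the target fixed. The designed drift is quadratic in $\beta$, and we extend its three coefficients smoothly beyond $K$. System (5) then depends smoothly on $\beta$.

Let $Z$ be the set of $\beta\in[0,1]$ for which two rates, possibly equal, sum to zero. It contains every $\beta$ that has a rate on the imaginary axis. We claim that $Z$ is finite.

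Each $\Lambda_\beta$ is a uniformly bounded perturbation of a nonnegative self-adjoint operator. Its rates therefore satisfy $\operatorname{Re}\lambda\ge-C$ and $|\operatorname{Im}\lambda|\le C$, so two rates summing to zero both lie in $|\lambda|\le2C$. Near any given $\beta$, choose a larger circle that avoids the spectrum. The product $\prod_{i,j}(\lambda_i+\lambda_j)$ over the enclosed rates is analytic in $\beta$, because $\Lambda_\beta$ is polynomial in $\beta$ with fixed domain. It vanishes exactly on $Z$. The set of accumulation points of $Z$ is thus open and closed in $[0,1]$. It omits $0$, where all rates are positive (§3). So it is empty, which proves the claim.

The number of rates with negative real part is locally constant off $Z$. It is zero near $\beta=0$ and positive near $\beta=1$, so it jumps at some $\beta_0\in Z\cap(0,1)$. By Proposition 4.5, zero is not a rate at $\beta_0$.

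The two cited results now give arbitrarily small nonconstant periodic solutions of (5). The map $(P,c,r)\mapsto\mu[P,c,r]$ is injective near the target, so the corresponding laws are periodic and nonconstant. By Step 4 of Appendix A, they are the spectral laws of solutions of (1). This proves Theorem 4.6. ∎
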